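\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ga}{g^{\mathrm{a}}}
\newcommand{\gi}{g^{\mathrm{in}}}
\newcommand{\Lt}{\tilde{L}}
\newcommand{\Vt}{\tilde{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\bt}{b_{\mathrm{f}}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm{f}}}

\begin{document}

\begin{frontmatter}

\title{Min-Max Optimality of Tube-based Economic Model Predictive Control for Small Disturbances}
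\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the worst-case cost of tube-based economic model predictive control (MPC) with that of the best causal controller. The system is nonlinear and strictly dissipative at a nondegenerate steady state, which may lie on the constraints. The disturbance belongs to a sufficiently small polytope and is known after it has acted, and the initial state satisfies a Slater-type condition. Under a condition on the costates, a tube-based scheme that predicts with a single vertex of the polytope attains the min-max average cost exactly. Its transient loss does not grow with time, and near the steady state its non-averaged cost tends to the min-max value as the prediction horizon grows. The condition holds at interior and at minimum phase steady states if the most expensive vertex is unique. Without it, tube-based MPC remains optimal to first order in the disturbance size $\eps$, but may need tubes of width $\sqrt{\eps}$.
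\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

Economic model predictive control (EMPC) optimizes the operating cost of a plant directly \citep{Faulwasser2018}. Without disturbances, its performance is well understood. For strictly dissipative systems it attains the optimal average cost \citep{Amrit2011}, and its accumulated cost is optimal up to errors that vanish for long horizons \citep{Gruene2014,Gruene2015}; see \citet{Mair2026} for periodic operation.

With disturbances, one would like the same conclusion for the worst-case cost. The proper benchmark is then the best causal controller that robustly satisfies the constraints. Optimizing over such controllers leads to scenario trees of exponential size \citep{Scokaert1998}. Tube-based MPC \citep{Mayne2005} optimizes one nominal trajectory instead, and is commonly regarded as trading performance for tractability. Economic versions with average performance bounds are due to \citet{Bayer2014,Bayer2016} and \citet{Schwenkel2020}. \citet{Bayer2018} and \citet{Villanueva2020} study optimal operation at the level of tubes, and \citet{Kloeppelt2021} prove non-averaged and transient bounds. The latter compare the closed loop with nominal trajectories. For the real system, they either charge the largest stage cost in the tube at every step, or they contain an error proportional to the tube radius and the elapsed time. These results leave open how much a tube-based scheme loses against the best controller.

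We show that a suitably designed scheme often loses nothing. We consider locally smooth, strictly dissipative systems with a nondegenerate optimal steady state, disturbances in a polytope $\eps\W$ with small $\eps$, and initial states that satisfy a Slater-type condition. Controllers may use past disturbances. Neither the cost nor the constraints need to be convex. The proposed scheme has terminal conditions and optimizes one nominal trajectory with one additional scalar state. The results are as follows.
\begin{enumerate}[(i)]
\item Under a condition on the costates, called strict alignment, the scheme attains the min-max average cost \emph{exactly}. Its transient error bound is independent of the elapsed time (Theorem~\ref{th:exact}). Near the steady state, the non-averaged min-max value equals the value of one deterministic optimal control problem (OCP), and the scheme approaches it (Theorem~\ref{th:nonavg}). The condition holds at interior and at minimum phase steady states if the most expensive vertex of $\W$ is unique (Corollary~\ref{co:minphase}).
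\item Without alignment, the scheme is optimal to first order in $\eps$, for an offline design whose existence we prove (Theorem~\ref{th:first}). The first-order cost can depend on second derivatives of the dynamics. Attaining it can require deliberate motions of size $\sqrt\eps$, and tubes of width $O(\eps)$ can then lose an arbitrarily large factor.
\item For linear systems with polyhedral constraints, and for nonlinear systems with as many active constraints as inputs, the non-strict form of alignment is necessary for the min-max average cost to equal the steady-state cost attained in (i) (Theorem~\ref{th:necessary}).
\end{enumerate}

The closest comparisons with all causal controllers that we know of concern other settings. Affine policies are exactly optimal for scalar linear systems with convex costs \citep{Bertsimas2010} and for certain two-stage linear programs \citep{Leclere2026}. \citet{Summers2013} compute lower bounds for linear min-max problems. For expected costs, see \citet{Schiessl2024} and the unconstrained small-noise analysis of \citet{Messerer2024}.

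Several of our tools are known. Scalar tube dynamics appear in \citet{Koehler2021}, superposed vertex responses in \citet{Rakovic2012}, and the persistence of dissipativity under perturbations in \citet{Mueller2015}. Pricing a back-off from active constraints by multipliers goes back to \citet{Narraway1991}, and random multipliers are standard in stochastic programming \citep{Rockafellar1976}. Square-root responses to perturbations are familiar from static optimization \citep{Bonnans2000}.

Section~\ref{sec:setup} states the problem, and Section~\ref{sec:prelim} contains two preparatory lemmas. Section~\ref{sec:scheme} introduces the scheme. Sections~\ref{sec:with} and~\ref{sec:without} treat its performance with and without alignment. Section~\ref{sec:example} gives two examples, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:} The Euclidean norm is $\norm{\cdot}$, and $\one$ is the vector of ones. Inequalities between vectors and the positive part $(\cdot)_+$ are understood componentwise. A superscript $+$ marks the value of a sequence at the next time. The letter $c$ denotes constants that may change from line to line, but do not depend on $\eps$, on time, on horizons or on the disturbance sequence.

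\section{PROBLEM SETUP}
\label{sec:setup}

We write $\xi=(x,u)\in\R^n\times\R^m$ and consider the system
\begin{equation}\label{eq:sys}
x(t+1)=f(\xi(t),\eps w(t)),\quad x(0)=x_0,
\end{equation}
with $w(t)\in\W$ and stage cost $L(\xi)$. The constraint set is $\Z_\eps\coloneqq\{\xi \mid g(\xi,\eps)\le0\}$. Its dependence on $\eps$ is optional and will be used in Remark~\ref{re:state}.

\begin{assumption}\label{as:smooth}
The set $\W$ is a compact convex polytope, and $\{(\xi,\eps)\mid \xi\in\Z_\eps,\ 0\le\eps\le1\}$ is compact. The functions $f$, $g$ and $L$ are Lipschitz continuous, and they are of class $C^3$ near the origin.
\end{assumption}

Locally Lipschitz data are covered, since they can be modified outside a compact set. We place the optimal undisturbed steady state at the origin and assume strict dissipativity.

\begin{assumption}\label{as:diss}
It holds that $0\in\Z_0$, $f(0,0)=0$ and $L(0)=0$. There are $\alpha_0>0$ and a Lipschitz function $\lambda$, of class $C^3$ near the origin, such that for all $\xi\in\Z_0$
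\begin{equation}\label{eq:diss0}
L(\xi)+\lambda(x)-\lambda(f(\xi,0))\ge\alpha_0\norm{\xi}^2 .
\end{equation}
\end{assumption}

Let $\ga$ collect the $r\ge0$ constraints that are active at the origin, and let $\gi$ collect the others. Denote the Jacobian of $f$ at the origin by $[A\ B\ E]$, and set
\begin{equation*}
S=[C\ D]\coloneqq-\partial_\xi\ga(0,0),\quad
R(\omega)\coloneqq\begin{bmatrix}A-\omega I&B\\C&D\end{bmatrix}.
\end{equation*}
Thus $S\xi$ is the linearized slack of the active constraints. If $S$ has full row rank, then the gradient of the left-hand side of \eqref{eq:diss0} at the origin is $S^\top\mu$ for a unique $\mu\ge0$. This is the multiplier of the steady-state problem.

\begin{assumption}\label{as:reg}
The pair $(A,B)$ is stabilizable, $R(\omega)$ has full row rank for all complex $|\omega|=1$, and $\mu>0$.
\end{assumption}

This implies $r\le m$. For an interior steady state, as in \citet{Kloeppelt2021}, it reduces to stabilizability.

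A \emph{policy} $\pi$ chooses $u(t)$ as an arbitrary function of $w(0),\dots,w(t-1)$. This includes all state feedback laws with memory. Conversely, past disturbances can be recovered from the states if $f$ is injective in its last argument. The set $\Pol(x_0)$ of \emph{admissible} policies consists of those that keep $\xi(t)\in\Z_\eps$ for all $t\ge0$ and all $w(\cdot)$. We define
\begin{align*}
\J_T(x_0,\pi)&\coloneqq\sup_{w(\cdot)}\sum_{t=0}^{T-1}L(\xi(t)),\\
\rho_\eps(x_0)&\coloneqq\inf_{\pi\in\Pol(x_0)}\limsup_{T\to\infty}\frac1T\J_T(x_0,\pi).
\end{align*}

The vector $p\coloneqq-E^\top\nabla\lambda(0)$ is the marginal steady-state cost of a constant disturbance. We fix a vertex $\bar w$ that maximizes $p^\top w$ over $\W$, and write
\begin{equation*}
d(t)\coloneqq w(t)-\bar w\in\D\coloneqq\W-\bar w .
\end{equation*}
Whether $\bar w$ is also the worst time-varying disturbance depends on the adjoint equations
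\begin{equation}\label{eq:adj}
\begin{split}
y(t)&=A^\top y(t+1)+C^\top\psi(t),\\
0&=B^\top y(t+1)+D^\top\psi(t),\quad t\ge0.
\end{split}
\end{equation}
Let $\Y$ be the set of initial values $y(0)$ of bounded solutions with $\psi(t)\le\mu$ for all $t$. For these solutions, $y(t)-\nabla\lambda(0)$ and $\mu-\psi(t)$ are costates and multipliers with which resting at the origin satisfies the first-order optimality conditions.

\begin{definition}\label{de:aligned}
The problem is \emph{aligned} if $(p+E^\top y)^\top d\le0$ for all $y\in\Y$ and $d\in\D$. It is \emph{strictly aligned} if there is $\theta_0>0$ such that
\begin{equation}\label{eq:aligned}
(p+E^\top y)^\top d\le-\theta_0(1+\norm{y})
\end{equation}
for all $y\in\Y$ and all nonzero vertices $d$ of $\D$.
\end{definition}

In words, all costates agree on which vertex is the most expensive one.

Finally, we fix $K$ and state coordinates such that $A_K\coloneqq A+BK$ satisfies $\norm{A_K}\le a_0$ with $a_0\in(0,1)$. Since $R$ loses rank at only finitely many points, we can fix $a\in(a_0,1)$ such that it has full row rank for $a\le|\omega|\le1$. We also fix $\xi^\circ=(x^\circ,u^\circ)$ with $R(1)\xi^\circ=(0,\one)$, taking $\xi^\circ=0$ if $r=0$. This is a linearized steady state with unit slack.

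\section{PRELIMINARY RESULTS}
\label{sec:prelim}

The first lemma shows that dissipativity persists under the constant disturbance $\bar w$ \citep[cf.][]{Mueller2015}.

\begin{lemma}\label{le:diss}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold. Then there is $\alpha>0$ with the following property. For all small $\eps\ge0$ there are $\xi_\eps=(x_\eps,u_\eps)=O(\eps)$ and $q_\eps=O(\eps)$ with $x_\eps=f(\xi_\eps,\eps\bar w)$ and $\ga(\xi_\eps,\eps)=0$ such that, on $\Z_\eps$,
\begin{multline}\label{eq:diss}
L(\xi)-\ell_\eps+\lambda_\eps(x)-\lambda_\eps(f(\xi,\eps\bar w))\\
\ge\alpha\big(\norm{\xi-\xi_\eps}^2+\norm{\ga(\xi,\eps)}\big),
\end{multline}
where $\ell_\eps\coloneqq L(\xi_\eps)$ and $\lambda_\eps(x)\coloneqq\lambda(x)-\lambda(x_\eps)+q_\eps^\top(x-x_\eps)$.
\end{lemma}
\begin{pf}
With $f=f(\xi,\eps\bar w)$ and $\ga=\ga(\xi,\eps)$, consider
\begin{equation*}
\mathcal L\coloneqq L(\xi)+\lambda(x)-\lambda(f)+q^\top(x-f)+\mu'^\top\ga .
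\end{equation*}
At $(\xi,q,\mu',\eps)=(0,0,\mu,0)$ we have $\nabla_\xi\mathcal L=0$. The Hessian $H\coloneqq\nabla^2_\xi\mathcal L$ at this point is positive definite on $\ker S$, because \eqref{eq:diss0} holds locally on the manifold $\{\ga=0\}$. Since $R(1)$ has full row rank, the equations $\nabla_\xi\mathcal L=0$, $x=f$, $\ga=0$ have a nonsingular Jacobian in $(\xi,q,\mu')$. The implicit function theorem gives a solution $(\xi_\eps,q_\eps,\mu_\eps)=(0,0,\mu)+O(\eps)$.

Choose $c'>0$ with $H+2c'S^\top S\succ0$. For $(q,\mu')=(q_\eps,\mu_\eps)$, the function $\mathcal L+c'\norm{\ga}^2$ is strongly convex on a ball $U$ around the origin, uniformly for small $\eps$. It is stationary at $\xi_\eps$ with value $\ell_\eps$. On $U$, the left-hand side of \eqref{eq:diss} is therefore at least
\begin{equation*}
\alpha'\norm{\xi-\xi_\eps}^2-\mu_\eps^\top\ga-c'\norm{\ga}^2
\end{equation*}
for some $\alpha'>0$. As $\ga\le0$ and $\mu>0$, this proves \eqref{eq:diss} on $\Z_\eps\cap U$ after shrinking $U$. On $\Z_\eps\setminus U$, the left-hand side is bounded below by a positive constant for small $\eps$, since otherwise a limit point would violate \eqref{eq:diss0}. Decreasing $\alpha$ completes the proof. \hfill$\qed$
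\end{pf}

Hence $\ell_\eps$ is the optimal steady-state cost under $w\equiv\bar w$. In the scheme and in the proofs, we measure states and inputs from $\xi_\eps$; the symbol $x_0$ always denotes the original initial state. In these coordinates, let $f_\eps(\xi,\eps d)$ be the dynamics, $s_\eps(\xi)$ the slack $-\ga$, and $\gi_\eps(\xi)$ the remaining constraints. Let $\Lt_\eps(\xi,\eps d)$ be the rotated cost $L-\ell_\eps+\lambda_\eps(x)-\lambda_\eps(x^+)$. Along any trajectory,
\begin{equation}\label{eq:rot}
\sum_{t=0}^{T-1}(L-\ell_\eps)=\sum_{t=0}^{T-1}\Lt_\eps-\lambda_\eps(x_0)+\lambda_\eps(x(T)).
\end{equation}

The map $G_\eps\coloneqq(f_\eps,s_\eps,\Lt_\eps)$ vanishes at the origin, and the derivative of $G_0$ there is
\begin{equation*}
G'(\xi,d)=(Ax+Bu+Ed,\ S\xi,\ \mu^\top S\xi+p^\top d).
\end{equation*}
Let $Q=(f_2,s_2,L_2)$ be the quadratic Taylor term of $G_0(\cdot,0)$. Then $(L_2-\mu^\top s_2)(\xi)=\frac12\xi^\top H\xi$, which is nonnegative on $\ker S$. For small $\eps$ and all arguments,
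\begin{multline}\label{eq:taylor1}
\norm{G_\eps(q+q')-G_\eps(q)-G'q'}\\
\le c(\norm{q}+\norm{q'}+\eps)\norm{q'},
\end{multline}
\begin{multline}\label{eq:taylor2}
\norm{G_\eps(\xi+\xi',0)-G_\eps(\xi,0)-G'(\xi',0)-Q(\xi')}\\
\le c(\norm{\xi}+\norm{\xi'}^2+\eps)\norm{\xi'}.
\end{multline}
Both estimates follow from Taylor's theorem near the origin and from Lipschitz continuity elsewhere.

The second lemma describes the adjoint equations. It is a form of known facts on output-nulling subspaces \citep[cf.][]{Trentelman2001}, and we include a proof. Let $\mathcal Y$ be the space of initial values $y(0)$ of solutions of \eqref{eq:adj} with $(y(t),\psi(t))=O(a^{-t})$, and let $P$ be the orthogonal projection onto $\mathcal Y$.

\begin{lemma}\label{le:adj}
Let Assumption~\ref{as:reg} hold.
\begin{enumerate}[(i)]
\item There are a Schur matrix $M=PMP$ and a matrix $F=FP$ such that these solutions are $y(t)=M^ty(0)$, $\psi(t)=Fy(t)$. For all $\xi$,
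\begin{equation}\label{eq:ident}
Px=M^\top(Ax+Bu)+F^\top S\xi .
\end{equation}
\item If $D$ has full row rank and $R(\omega)$ has full row rank for all $|\omega|\ge1$, then $\mathcal Y=\{0\}$.
\item There is a linear map $\mathcal K$ such that, whenever $e'\in\mathcal Y$ and $Pe=M^\top e'+F^\top s$, the input $k=\mathcal K(e,e',s)$ satisfies $P(Ae+Bk)=e'$ and $Ce+Dk=s$. Moreover, $e\mapsto Ae+B\mathcal K(e,0,0)$ is Schur on $\ker P$.
\end{enumerate}
\end{lemma}
\begin{pf}
(i) For $|\omega|<a$, \eqref{eq:adj} gives
\begin{equation*}
R(\omega)^\top\sum_{t\ge0}\omega^t\,(y(t+1),\psi(t))=(y(0),0).
\end{equation*}
Since $R(\omega)^\top$ is injective for all but finitely many $\omega$, the value $y(0)$ determines the solution linearly. Shift invariance yields $M$ and $F$, and \eqref{eq:ident} is the transpose of \eqref{eq:adj}. If $My=\beta y$ with $y\ne0$ and $\beta\ne0$, then $|\beta|\le1/a$ and $R(1/\beta)^\top(\beta y,Fy)=0$. By the choice of $a$, this forces $|\beta|<1$.

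(ii) The last argument now excludes all nonzero eigenvalues. If $My=0$ with $y\in\mathcal Y$, then $D^\top Fy=0$, so $Fy=0$ and $y=C^\top Fy=0$. Hence $M$ has no eigenvalue on $\mathcal Y$.

(iii) Suppose that $y_1\in\mathcal Y$ and $B^\top y_1+D^\top\psi=0$. Then $y_0\coloneqq A^\top y_1+C^\top\psi$ lies in $\mathcal Y$, with $y_1=My_0$ and $\psi=Fy_0$. Therefore
\begin{equation*}
y_1^\top(e'-Ae)+\psi^\top(s-Ce)=y_0^\top(M^\top e'+F^\top s-e)=0 .
\end{equation*}
By the Fredholm alternative, $k$ exists, and it can be chosen linearly. We may add to it any input $k_0$ with $PBk_0=0$ and $Dk_0=0$.

Suppose that such inputs cannot stabilize the dynamics on $\ker P$. By the Hautus test, there are a complex $y\ne0$ with $Py=0$ and $|\omega|\ge1$ such that $y^\top e-\omega^{-1}y^\top(Ae+Bk)$ vanishes whenever $P(Ae+Bk)=0$ and $Ce+Dk=0$. This functional thus equals $y'^\top(Ae+Bk)+\psi'^\top(Ce+Dk)$ for some $y'=Py'$ and $\psi'$. Let $\tilde y(0)=0$ and $\tilde y(t+1)=M\tilde y(t)+\omega^{-t}y'$. Then $(\omega^{-t}y+\tilde y(t),\ \omega^{-t}\psi'+F\tilde y(t))$ is a bounded solution of \eqref{eq:adj}. Hence $y=Py=0$, a contradiction. \hfill$\qed$
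\end{pf}

In particular, $\Y=\{y\in\mathcal Y\mid FM^ty\le\mu\ \forall t\ge0\}$. This is a convex neighborhood of the origin in $\mathcal Y$, and $M\Y\subseteq\Y$.

It remains to specify the initial states. For small $\eps\ge0$, let $\Vt_\eps(x_0)$ be the infimum of $\sum_{t\ge0}\Lt_\eps$ over all trajectories from $x_0$ with $w\equiv\bar w$ that stay in $\Z_\eps$.

\begin{definition}\label{de:regular}
The state $x_0$ is \emph{$\eps$-regular} if $\Vt_\eps(x_0)$ is finite and does not change when the trajectories are required to satisfy all constraints strictly.
\end{definition}

No uniform margin is required. For linear dynamics with convex $L$ and $g$, one strictly feasible trajectory of finite cost suffices, as one sees by taking convex combinations.

\section{TUBE-BASED MPC SCHEME}
\label{sec:scheme}

The nominal model of the scheme uses $w\equiv\bar w$. The planned deviation of the real from the nominal trajectory is produced by the following object, which is designed offline and does not depend on $\eps$.

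\begin{definition}\label{de:gen}
A \emph{tube generator of level} $\gamma\ge0$ maps each sequence $d(\cdot)$ in $\D$ to sequences $\hat\chi=(\hat e,\hat k)$ and $\chi=(e,k)$ in $\R^n\times\R^m$ and $h$ in $\R$. Their values at time $t$ depend only on $d(0),\dots,d(t-1)$. There are constants $\theta>0$ and $\bar h,\bar c\ge0$ such that, for all $d(\cdot)$ and at all times,
\begin{subequations}\label{eq:gen}
\begin{align}
&\hat e^+=A\hat e+B\hat k,\quad S\hat\chi=0,\label{eq:g1}\\
&e^+=Ae+Bk+Ed+f_2(\hat\chi),\label{eq:g2}\\
&\norm{\hat\chi}+\norm{\chi}\le h\le\bar h,\quad h^+\ge ah+\norm{d},\label{eq:g3}\\
&S\chi+s_2(\hat\chi)\ge\theta h\one,\label{eq:g4}\\
&\textstyle\sum_{t=0}^{T-1}\big(l(t)+\theta h(t+1)\big)\le\gamma T+\bar c,\label{eq:g5}
\end{align}
\end{subequations}
where $l\coloneqq\mu^\top S\chi+L_2(\hat\chi)+p^\top d$. The generator is \emph{plain} if $\hat\chi\equiv0$. The infimum of the levels of all generators is denoted by $\Gamma$.
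\end{definition}

The planned deviation is $(x_{\mathrm g},u_{\mathrm g})\coloneqq\sqrt\eps\,\hat\chi+\eps\chi$, and \eqref{eq:gen} describes its dynamics, slack and cost up to order $\eps$. The margins proportional to $h$ pay for the Taylor remainders. Exact optimality will be possible because $h$ may vanish as long as $w=\bar w$.

\begin{remark}\label{re:margin}
Suppose that uniformly bounded causal sequences $\hat\chi,\chi$ satisfy \eqref{eq:g1} and \eqref{eq:g2}, as well as \eqref{eq:g4} and \eqref{eq:g5} with $\theta=0$. Then a generator of any level above $\gamma$ is obtained by adding a small positive multiple of $\xi^\circ$ to $\chi$ and taking a large constant $h$ and a small $\theta$. The choice $\hat\chi=0$, $\chi=\beta\xi^\circ+(\Delta,K\Delta)$ with $\Delta^+=A_K\Delta+Ed$ and large $\beta$ shows that $\Gamma<\infty$.
\end{remark}

Fix a generator. The tube width is $\nu\coloneqq\eps$ if the generator is plain, and $\nu\coloneqq\sqrt\eps$ otherwise. The nominal state and input are $\zeta=(z,v)$. Errors that the margins do not cover are bounded by a scalar $\sigma\ge0$ with dynamics
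\begin{equation*}
\Phi(\zeta,\sigma)\coloneqq a_0\sigma+c_1(\norm{\zeta}+\sigma+\nu)\sigma+c_1\nu(\norm{\zeta}-\varrho)_+ .
\end{equation*}
The terminal region $\Xf$ consists of all $(z,\sigma,\beta)$ with
\begin{equation*}
\norm{z-\beta x^\circ}\le\bt\beta,\quad 0\le\sigma\le\bt\beta,\quad\beta\le\bar\beta .
\end{equation*}
At time $t$, the OCP with decision variables $\zeta(\cdot)$, $\sigma(\cdot)$ and $\beta$ is
\begin{subequations}\label{eq:ocp}
\begin{align}
\min\ &\sum_{i=0}^{N-1}\big(\Lt_\eps(\zeta(i),0)+c_2\sigma(i+1)\big)+c_3\beta\\
\text{s.t. }&z(i+1)=f_\eps(\zeta(i),0),\\
&\sigma(i+1)=\Phi(\zeta(i),\sigma(i)),\\
&s_\eps(\zeta(i))\ge c_2\sigma(i+1)\one,\label{eq:tight1}\\
&\gi_\eps(\zeta(i))\le-c_2(\sigma(i+1)+\nu)\one,\label{eq:tight2}\\
&\forall\, i\in\{0,\dots,N-1\},\nonumber\\
&\norm{x(t)-z(0)-x_{\mathrm g}(t)}\le\sigma(0)+b\eps h(t),\label{eq:init}\\
&\sigma(0)\ge0,\quad(z(N),\sigma(N),\beta)\in\Xf .
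\end{align}
\end{subequations}
The constants are chosen in Lemmas~\ref{le:tube} and~\ref{le:term}, independently of $\eps$ and $N$. The feasible set is compact, and all terms of the cost are nonnegative by \eqref{eq:diss}. We denote the optimal value by $V_N(t)$ and a minimizer by $\zeta^\ast(\cdot|t)$, $\sigma^\ast(\cdot|t)$.

\begin{alg}\label{al:mpc}
At each time $t$, update the generator, solve \eqref{eq:ocp}, and apply
\begin{equation*}
u(t)=v^\ast(0|t)+u_{\mathrm g}(t)+K\big(x(t)-z^\ast(0|t)-x_{\mathrm g}(t)\big).
\end{equation*}
\end{alg}

The resulting policy is called $\pi_N$. The next lemma shows that the tube is invariant and bounds the real stage cost.

\begin{lemma}\label{le:tube}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold. There are $c_1,c_2,b>0$ and $\varrho\ge0$, with $\varrho>0$ for a plain generator, such that the following holds for small $\eps$. Let $\zeta$ and $\sigma^+=\Phi(\zeta,\sigma)$ satisfy \eqref{eq:tight1} and \eqref{eq:tight2}. Let $\Delta\coloneqq x-z-x_{\mathrm g}$ satisfy $\norm{\Delta}\le\sigma+b\eps h$, and let $u=v+u_{\mathrm g}+K\Delta$ and $z^+=f_\eps(\zeta,0)$. Then $\xi$ satisfies the constraints, and for all $d\in\D$ we have $\norm{\Delta^+}\le\sigma^++b\eps h^+$ and
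\begin{equation}\label{eq:stage}
\Lt_\eps(\xi,\eps d)\le\Lt_\eps(\zeta,0)+c_2\sigma^++\eps\big(l+\tfrac\theta2h^+\big).
\end{equation}
\end{lemma}
\begin{pf}
Let $b\le1$, and set $\varrho=0$ if the generator is not plain. Apply \eqref{eq:taylor2} at $\zeta$ with the increment $\sqrt\eps\hat\chi$, and then \eqref{eq:taylor1} with the increment $(\eps\chi+(\Delta,K\Delta),\eps d)$. This gives
\begin{equation}\label{eq:expand}
G_\eps(\xi,\eps d)=G_\eps(\zeta,0)+G'(\xi-\zeta,\eps d)+\eps Q(\hat\chi)+\iota,
\end{equation}
where
\begin{multline*}
\norm{\iota}\le c(\norm{\zeta}+\eps)\sqrt\eps\norm{\hat\chi}\\
+c(\norm{\zeta}+\sigma+\nu)\big(\sigma+\eps(h+\norm{d})\big).
\end{multline*}
Since $\norm{\zeta}\le\varrho+(\norm{\zeta}-\varrho)_+$, there is $c_1$, independent of $b$ and $\varrho$, such that
\begin{equation*}
\norm{\iota}\le\sigma^+-a_0\sigma+c_1(\varrho+\nu)\eps(h+\norm{d}).
\end{equation*}
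Let $c_0\coloneqq(1+\norm{\mu})\norm{C+DK}$ and $c_2\ge\max\{1,c_0/a_0\}$. Choose $b$ with $c_0b\le a\theta/4$. Then choose $\varrho$ and $\eps$ so small that
\begin{equation*}
c_1(\varrho+\nu)\le\min\{(a-a_0)b,\ a\theta/4\}.
\end{equation*}
Note that $a(h+\norm{d})\le h^+$ by \eqref{eq:g3}.

By \eqref{eq:g1} and \eqref{eq:g2}, the first component of \eqref{eq:expand} gives $\norm{\Delta^+}\le a_0\norm{\Delta}+\norm{\iota}\le\sigma^++b\eps h^+$. In the other two components, the terms due to $\Delta$ and $\iota$ are bounded by
\begin{equation*}
c_0\norm{\Delta}+\norm{\iota}\le c_2\sigma^++\tfrac12a\theta\eps(h+\norm{d}).
\end{equation*}
The third component thus gives \eqref{eq:stage}. The second one, evaluated at $d=0$, gives $s_\eps(\xi)\ge s_\eps(\zeta)-c_2\sigma^+\one\ge0$ by \eqref{eq:g4}. Finally, $\norm{\xi-\zeta}\le c(\sigma^++\nu)$, so \eqref{eq:tight2} implies $\gi_\eps(\xi)\le0$ if $c_2$ is large enough. \hfill$\qed$
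\end{pf}

For a plain generator, we also take $\varrho$ so small that \eqref{eq:tight2} holds for $\norm{\zeta}\le\varrho$, $\sigma^+=0$ and small $\eps$. We now turn to the terminal conditions.

\begin{lemma}\label{le:term}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold. There are $\bt,\bar\beta,c_3>0$ such that the following holds for small $\eps\ge0$.
\begin{enumerate}[(i)]
\item For each $(z,\sigma,\beta)\in\Xf$ there are $v$ and $\beta^+$ such that \eqref{eq:tight1} and \eqref{eq:tight2} hold, $(z^+,\sigma^+,\beta^+)\in\Xf$, and $\Lt_\eps(\zeta,0)+c_2\sigma^+\le c_3(\beta-\beta^+)$.
\item Let $\zeta(\cdot)$ be a nominal trajectory that converges to zero and satisfies the original constraints strictly, and let $\delta>0$. Then there are $N$, $0<\beta\le\min\{\delta,\bar\beta\}$ and a nominal trajectory $\zeta'$ of length $N$ with $z'(0)=z(0)$ that satisfies these constraints strictly, with
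\begin{equation*}
\sum_{t=0}^{N-1}\norm{\zeta'(t)-\zeta(t)}\le\delta,\quad\norm{z'(N)-\beta x^\circ}<\bt\beta .
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{pf}
Consider $\zeta'=\zeta+\beta\xi^\circ+(\Delta,K\Delta)$ with $\norm{\zeta}\le\bar\beta$, $\beta\le\bar\beta$ and $\norm{\Delta}\le(1+\norm{x^\circ})\beta$. For $|\beta^+-\beta|\le\eta\beta$, set $\Delta^+\coloneqq f_\eps(\zeta',0)-f_\eps(\zeta,0)-\beta^+x^\circ$. Choose first $\bt\le\min\{1,1/(2c_2)\}$, then $\eta>0$, and then $\bar\beta$ and $\eps$ sufficiently small. By \eqref{eq:taylor1},
\begin{equation}\label{eq:ramp}
\norm{\Delta^+}\le a_0\norm{\Delta}+\tfrac12(a-a_0)\bt\beta ,
\end{equation}
and if $\norm{\Delta}\le\bt\beta$, then
\begin{equation}\label{eq:ramp2}
\norm{\Delta^+}\le a\bt\beta^+,\quad s_\eps(\zeta')\ge s_\eps(\zeta)+\tfrac12\beta\one .
\end{equation}
The constraints $\gi_\eps$ hold with a fixed margin at all such $\zeta'$.

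(i) Use $\zeta=0$ as reference, with $\Delta=z-\beta x^\circ$ and $\beta^+=(1-\eta)\beta$. For small $\eta$, $\bar\beta$ and $\eps$,
\begin{equation*}
\sigma^+\le a_0\bt\beta+c(\bar\beta+\nu)\beta\le\bt\beta^+ .
\end{equation*}
Together with \eqref{eq:ramp2}, this gives the constraints and the invariance. The stage cost is at most $c\beta$, so we take $c_3=c/\eta$.

(ii) Follow $\zeta(\cdot)$ up to a time after which $\norm{\zeta(t)}\le\bar\beta$. From then on, apply the above construction, starting with $\beta_0=(1+\eta)^{-j}\beta_1$ and $\Delta=-\beta_0x^\circ$. Keep $\beta=\beta_0$ until $\norm{\Delta}\le\bt\beta_0$. By \eqref{eq:ramp}, the number of steps required is bounded independently of $\beta_0$, so these steps are strictly feasible for large $j$. Then multiply $\beta$ by $1+\eta$ in each of $j$ steps. By \eqref{eq:ramp2}, these steps are strictly feasible too, and at the final time $N$,
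\begin{equation*}
\norm{z'(N)-\beta_1x^\circ}\le a\bt\beta_1+\norm{z(N)}<\bt\beta_1
\end{equation*}
for large $j$. The deviations sum to at most $c\beta_1$, so it suffices to choose $\beta_1$ small. \hfill$\qed$
\end{pf}

\begin{proposition}\label{pr:loop}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold, let $\eps$ be small, and let \eqref{eq:ocp} be feasible at $t=0$. Then $\pi_N\in\Pol(x_0)$, and for all $w(\cdot)$ and $T$,
\begin{align}
&\sum_{t=0}^{\infty}\big(\Lt_\eps(\zeta^\ast(0|t),0)+c_2\sigma^\ast(1|t)\big)\le V_N(0),\label{eq:nomsum}\\
&\sum_{t=0}^{T-1}\Lt_\eps\le V_N(0)+\eps(\gamma T+\bar c)-\frac{\eps\theta}2\sum_{t=1}^Th(t),\label{eq:realsum}
\end{align}
where $\Lt_\eps$ in \eqref{eq:realsum} is evaluated along the real closed loop.
\end{proposition}
\begin{pf}
Shift the minimizer and append the step from Lemma~\ref{le:term}(i). By Lemma~\ref{le:tube}, the real constraints hold at time $t$, and this candidate satisfies \eqref{eq:init} at time $t+1$. Hence $V_N\ge0$ decreases by at least the first stage cost, which gives \eqref{eq:nomsum}. Summing \eqref{eq:stage} and using \eqref{eq:g5} gives \eqref{eq:realsum}. \hfill$\qed$
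\end{pf}

Transient performance compares controllers that end near the steady state \citep{Gruene2015,Kloeppelt2021}. Accordingly, let $\Pol_\kappa^T(x_0)$ be the set of admissible policies for which the real state $x(T)$ is within distance $\kappa$ of $x_\eps$ for all $w(\cdot)$.

\begin{proposition}\label{pr:start}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold, let $x_0$ be $0$-regular, and let $\kappa>0$. There are $N_0$, $T_0$ and $\eps_1>0$ such that, for all $N\ge N_0$ and $\eps\in(0,\eps_1]$:
\begin{enumerate}[(i)]
\item OCP \eqref{eq:ocp} is feasible at $t=0$, and $V_N(0)\le\Vt_0(x_0)+\kappa$;
\item $\sum_{t=0}^{T_0-1}\Lt_\eps\ge\Vt_0(x_0)-\kappa$ for all $\pi\in\Pol(x_0)$ and all $w(\cdot)$;
\item $\pi_N\in\Pol^T_\kappa(x_0)$ for all $T\ge T_0$.
\end{enumerate}
\end{proposition}
\begin{pf}
We prove (i) and (ii) with an arbitrary $\delta\in(0,\kappa]$ in place of $\kappa$.

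(i) Take a strictly feasible, nearly optimal trajectory for $\eps=0$. It converges to zero by \eqref{eq:diss0}, so Lemma~\ref{le:term}(ii) yields $N_0$, $\beta$ and $\zeta'$ with $\sum_{t<N_0}\Lt_0(\zeta'(t),0)+c_3\beta<\Vt_0(x_0)+\delta$. For $\eps>0$, use the same inputs and $\beta$, with $z(0)=x(0)-x_{\mathrm g}(0)$ and $\sigma(0)=0$. As $\eps\to0$, the states tend to $z'$ and $\sigma$ tends to zero. The strict inequalities give the claim for $N_0$. By Lemma~\ref{le:term}(i), $V_N(0)$ is nonincreasing in $N$.

(ii) For $\eps=0$, the optimal rotated cost over $T$ steps increases to $\Vt_0(x_0)$, by compactness, a diagonal argument and nonnegativity of the stage cost. Choose $T_0$ such that it exceeds $\Vt_0(x_0)-\delta$. As $\eps\to0$, every limit of feasible disturbed trajectories of length $T_0$ is a feasible undisturbed trajectory. This gives the claim.

(iii) By \eqref{eq:stage} and (ii), the first $T_0$ terms of \eqref{eq:nomsum} sum to at least $\Vt_0(x_0)-\delta-cT_0\eps$. By (i), each later term is at most $3\delta$ for small $\eps$. Now \eqref{eq:diss}, \eqref{eq:init} and $\sigma(1)\ge a_0\sigma(0)$ yield $\norm{x(T)}\le c(\sqrt\delta+\delta+\nu)$ for $T\ge T_0$. This is at most $\kappa$ for small $\delta$ and $\eps$. \hfill$\qed$
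\end{pf}

\section{PERFORMANCE RESULTS WITH ALIGNMENT}
\label{sec:with}

Under strict alignment, a deviation of the disturbance from $\bar w$ saves more than it costs to recover from it. The next lemma turns this into a generator of level zero. We use the minimax theorem of \citet{Fan1953} in the following form. If a real function on the product of a convex set and a compact convex set is affine in each variable and continuous in the second, then the infimum over the first variable commutes with the maximum over the second.

\begin{lemma}\label{le:zero}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold, and let the problem be strictly aligned. Then there is a plain generator with $\gamma=\bar c=0$ and $h(0)=0$.
\end{lemma}
\begin{pf}
Choose $\xi^a=(x^a,u^a)$ with $R(a)\xi^a=(0,\one)$. Then $a^t\xi^a$ solves $e^+=Ae+Bk$ with slack $a^t\one$. Fix $\eta>0$ with $\eta\norm{x^a}\le\theta_0$ and $\eta\mu^\top\one\le(1-a)\theta_0/4$.

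Let $d^j$ be a nonzero vertex of $\D$. Consider the solutions $\chi$ of $e^+=Ae+Bk$ with $e(0)=Ed^j-\eta x^a$ and $k=Ke+v$, where $v(\cdot)$ has finite support. For $\Lambda>0$, let $\Psi$ be the set of sequences with $\mu-\Lambda a^{-t}\one\le\psi(t)\le\mu$. It is compact in the product topology. The function $\sum_t\psi(t)^\top S\chi(t)$ is continuous on $\Psi$, because $\chi(t)=O(a_0^t)$. For $\psi\in\Psi$, set
\begin{equation*}
y(t)\coloneqq\sum_{i\ge0}(A_K^\top)^i(C+DK)^\top\psi(t+i)=O(a^{-t}).
\end{equation*}
Summation by parts gives
\begin{multline*}
\sum_t\psi(t)^\top S\chi(t)=y(0)^\top e(0)\\
+\sum_t\big(B^\top y(t+1)+D^\top\psi(t)\big)^\top v(t).
\end{multline*}
The infimum over $v$ is $-\infty$ unless all coefficients of $v$ vanish. If they vanish, then $(y,\psi)$ solves \eqref{eq:adj}, and $y(0)\in\Y$ by Lemma~\ref{le:adj}(i). In that case, \eqref{eq:aligned} gives $y(0)^\top e(0)\le-p^\top d^j-\theta_0$.

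By the minimax theorem, there is therefore a $v$ for which the maximum over $\Psi$ satisfies
\begin{equation*}
\sum_t\Big(\mu^\top S\chi(t)+\Lambda a^{-t}\one^\top(-S\chi(t))_+\Big)\le-p^\top d^j-\frac{\theta_0}2 .
\end{equation*}
In particular, $(\Lambda-\norm{\mu})\sum_ta^{-t}\one^\top(-S\chi(t))_+\le|p^\top d^j|$. For large $\Lambda$, this implies $S\chi(t)\ge-\frac\eta2a^t\one$. The solution $\chi^j(t)\coloneqq\chi(t)+\eta a^t\xi^a$ starts at the state $Ed^j$ and satisfies
\begin{equation}\label{eq:recovery}
\begin{gathered}
\norm{\chi^j(t)}\le c'a^t,\quad S\chi^j(t)\ge\tfrac\eta2a^t\one,\\
p^\top d^j+\sum_t\mu^\top S\chi^j(t)\le-\theta_0/4 .
\end{gathered}
\end{equation}
We take one $c'$ for all $j$, with $c'\ge\norm{d^j}$.

Write $d(t)=\sum_j\beta_j(t)d^j$ with $\beta_j(t)\ge0$ and $\sum_j\beta_j(t)\le1$, and define
\begin{align*}
\chi(t)&\coloneqq\sum_{i<t}\sum_j\beta_j(i)\chi^j(t-1-i),\\
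h(t)&\coloneqq c'\sum_{i<t}\sum_j\beta_j(i)a^{t-1-i}.
\end{align*}
With $\hat\chi=0$ and $\theta\le\eta/(2c')$, conditions \eqref{eq:g1}--\eqref{eq:g4} hold. All terms $\mu^\top S\chi^j(t)$ are nonnegative. By \eqref{eq:recovery}, the left-hand side of \eqref{eq:g5} is thus at most
\begin{equation*}
\sum_{i<T}\sum_j\beta_j(i)\Big(-\frac{\theta_0}4+\frac{\theta c'}{1-a}\Big),
\end{equation*}
which is nonpositive for small $\theta$. \hfill$\qed$
\end{pf}

If $\W$ is a box, one can expand $d(t)$ in the vertices adjacent to the origin. The coefficients are then bounded and linear in $d(t)$, so the generator is a linear filter.

For the rest of this section, $\pi_N$ uses the generator of Lemma~\ref{le:zero}. Let $c_\lambda$ be a common Lipschitz constant of the functions $\lambda_\eps$. We can now state the main result.

\begin{theorem}\label{th:exact}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold, and let the problem be strictly aligned. Let $x_0$ be $0$-regular and $\kappa>0$. Then there are $N_0$, $T_0$ and $\eps_1>0$ such that, for all $N\ge N_0$ and $\eps\in(0,\eps_1]$,
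\begin{equation}\label{eq:exact}
\lim_{T\to\infty}\frac1T\J_T(x_0,\pi_N)=\rho_\eps(x_0)=\ell_\eps .
\end{equation}
Moreover, for all $T\ge T_0$ we have $\pi_N\in\Pol_\kappa^T(x_0)$ and
\begin{equation}\label{eq:transient}
\J_T(x_0,\pi_N)\le\inf_{\pi\in\Pol^T_\kappa(x_0)}\J_T(x_0,\pi)+2(1+c_\lambda)\kappa .
\end{equation}
\end{theorem}
\begin{pf}
Take the constants from Proposition~\ref{pr:start}, and let $T\ge T_0$. Under $\pi_N$, inequality \eqref{eq:realsum} with $\gamma=\bar c=0$ gives $\sum_{t<T}\Lt_\eps\le\Vt_0(x_0)+\kappa$ for all $w(\cdot)$. Under any admissible policy and $w\equiv\bar w$, all rotated stage costs are nonnegative, so $\sum_{t<T}\Lt_\eps\ge\Vt_0(x_0)-\kappa$. Insert both bounds into \eqref{eq:rot}. Since $\lambda_\eps$ is bounded on the feasible states, \eqref{eq:exact} follows. For policies in $\Pol^T_\kappa(x_0)$ we have $|\lambda_\eps(x(T))|\le c_\lambda\kappa$, which gives \eqref{eq:transient}. \hfill$\qed$
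\end{pf}

\begin{remark}
Equality \eqref{eq:exact} has no remainder in $\eps$. In contrast to Corollary~1 of \citet{Kloeppelt2021}, both sides of \eqref{eq:transient} are worst-case costs of the real system, and the error does not grow with $T$. The theorem concerns Algorithm~\ref{al:mpc} and makes no claim about schemes that predict with $w\equiv0$.
\end{remark}

Near the steady state, the non-averaged problem can be solved exactly as well, for fixed $\eps$. Define
\begin{equation*}
\J_\infty(x_0,\pi)\coloneqq\sup_{w(\cdot)}\limsup_{T\to\infty}\sum_{t=0}^{T-1}\big(L(\xi(t))-\ell_\eps\big).
\end{equation*}
Let $V^{\bar w}_\infty(x_0)$ be the infimum of the same limit superior over all feasible trajectories from $x_0$ with $w\equiv\bar w$. This deterministic OCP has no constraint tightening.

\begin{theorem}\label{th:nonavg}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold, and let the problem be strictly aligned. Then there is $\eps_0>0$ such that, for all $\eps\in(0,\eps_0]$ and all $x_0$ with $\Vt_\eps(x_0)<\alpha\varrho^2$,
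\begin{equation}\label{eq:nonavg}
\inf_{\pi\in\Pol(x_0)}\J_\infty(x_0,\pi)=V^{\bar w}_\infty(x_0).
\end{equation}
If $x_0$ is in addition $\eps$-regular, then $\pi_N\in\Pol(x_0)$ for large $N$, and $\J_\infty(x_0,\pi_N)\to V^{\bar w}_\infty(x_0)$ as $N\to\infty$.
\end{theorem}
\begin{pf}
For $w\equiv\bar w$, \eqref{eq:diss} shows that either the rotated cost diverges or the state converges to $x_\eps$. Hence $V_\infty^{\bar w}(x_0)=\Vt_\eps(x_0)-\lambda_\eps(x_0)$ by \eqref{eq:rot}. The choice $w\equiv\bar w$ also proves ``$\ge$'' in \eqref{eq:nonavg}.

Let $\zeta(\cdot)$ be a feasible nominal trajectory from $x_0$ with rotated cost $V<\alpha\varrho^2$. By \eqref{eq:diss}, $\sup_t\norm{\zeta(t)}<\varrho$. Therefore $\sigma\equiv0$ solves the tube dynamics, and \eqref{eq:tight1} and \eqref{eq:tight2} hold. Apply the input of Lemma~\ref{le:tube} around this fixed trajectory. Since $\chi(0)=0$, we have $\Delta(0)=0$. So this policy is admissible and satisfies \eqref{eq:realsum} with $V$ in place of $V_N(0)$.

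Fix $w(\cdot)$. If $\sum_th(t)=\infty$, then \eqref{eq:rot} tends to $-\infty$. Otherwise $h(t)\to0$, so the real state converges to $x_\eps$ and $\lambda_\eps(x(T))\to0$. In both cases, the limit superior of \eqref{eq:rot} is at most $V-\lambda_\eps(x_0)$. Letting $V\to\Vt_\eps(x_0)$ proves \eqref{eq:nonavg}.

The same two cases give $\J_\infty(x_0,\pi_N)\le V_N(0)-\lambda_\eps(x_0)$, because $\zeta^\ast(0|t)$ and $\sigma^\ast(0|t)$ tend to zero by \eqref{eq:nomsum}. If $x_0$ is $\eps$-regular, we may take $\zeta(\cdot)$ strictly feasible. For small $\delta$, Lemma~\ref{le:term}(ii) then gives a feasible point of \eqref{eq:ocp} with $\sigma\equiv0$ and cost at most $V+c\delta$. Since $V_N(0)$ is nonincreasing in $N$, its limit is at most $\Vt_\eps(x_0)$. \hfill$\qed$
\end{pf}

The region in Theorem~\ref{th:nonavg} does not shrink with $\eps$. By Lemma~\ref{le:term}(i), it contains all states $z$ with $(z,0,\beta)\in\Xf$ and $c_3\beta<\alpha\varrho^2$. For $r=0$, these form a ball of $\eps$-regular states.

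In the following cases, strict alignment is easy to check.

\begin{corollary}\label{co:minphase}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold, and let $\bar w$ be the only maximizer of $p^\top w$ over $\W$. Suppose that $r=0$, or that the steady state is minimum phase in the sense that $D$ and all $R(\omega)$ with $|\omega|\ge1$ have full row rank. Then the conclusions of Theorems~\ref{th:exact} and~\ref{th:nonavg} hold.
\end{corollary}
\begin{pf}
For $r=0$, the rank conditions follow from stabilizability. Lemma~\ref{le:adj}(ii) gives $\Y=\{0\}$, so \eqref{eq:aligned} reduces to $p^\top d<0$ for the nonzero vertices of $\D$. \hfill$\qed$
\end{pf}

\begin{remark}\label{re:state}
An active state constraint $\phi(x)\le0$ gives a zero row in $D$. For initial states that satisfy it, it can be replaced by $\max_{w\in\W}\phi(f(\xi,\eps w))\le0$ without changing the admissible policies; redundant inactive bounds preserve compactness. If $\nabla\phi(0)^\top Ew$ has a unique maximizer over $\W$, the new constraint agrees with a smooth one near the origin for $\eps\ge0$. Its row in $D$ is $-\nabla\phi(0)^\top B$. Corollary~\ref{co:minphase} can then be tested on the rewritten problem, whose cost $\ell_\eps$ includes the necessary back-off.
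\end{remark}

\section{PERFORMANCE RESULTS WITHOUT ALIGNMENT}
\label{sec:without}

We now drop alignment and show that no admissible policy beats the tube generators to first order. The competing policies may be discontinuous and may leave every neighborhood of the steady state. The key step is to extract a generator from any family of policies that performs well.

\begin{lemma}\label{le:blowup}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold, and let $0\le\gamma<\Gamma$. Then the following holds for all small $\eps$. For every initial state and every admissible policy, there are a disturbance sequence and a time $1\le T\le T_\eps\coloneqq\lceil\eps^{-1/2}\rceil$ with $\sum_{t=0}^{T-1}\Lt_\eps\ge\gamma\eps T$.
\end{lemma}
\begin{pf}
Otherwise, along a sequence $\eps\to0$, there are initial states and admissible policies with
\begin{equation}\label{eq:good}
\sum_{t=0}^{T-1}\Lt_\eps<\gamma\eps T\quad\text{for all }d(\cdot),\ 1\le T\le T_\eps .
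\end{equation}
From these we construct a generator of level below $\Gamma$.

\emph{Step 1: bounds.} Let $\vartheta\coloneqq\norm{\xi}^2+\norm{S\xi}+\eps$. By \eqref{eq:diss}, \eqref{eq:taylor1} and Lipschitz continuity, $\vartheta\le c(\Lt_\eps+c\eps)$. Hence \eqref{eq:good} gives $\sum_{t<T}\vartheta(t)\le cT\eps$ for $T\le T_\eps$. By \eqref{eq:taylor1}, $\norm{x^+-Ax-Bu}\le c\vartheta$, so \eqref{eq:ident} yields $\norm{Px-M^\top Px^+}\le c\vartheta$. We iterate this up to time $T_\eps$, where the state is bounded, and obtain
\begin{equation*}
\norm{Px(t)}\le c\sum_{i=0}^{T_\eps-t-1}\norm{M^i}\vartheta(t+i)+c\norm{M^{T_\eps-t}}.
\end{equation*}
Since $M$ is Schur, $\sum_{t<T}\norm{Px(t)}\le cT\eps+o(\eps)$ for each fixed $T$. The same bound follows for $P(Ax+Bu)$.

\emph{Step 2: limit.} Let $\D'\subseteq\D$ be countable and dense, with $0\in\D'$. There are countably many finite histories in $\D'$. Along a diagonal subsequence, the limits
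\begin{gather*}
\xi/\sqrt\eps\to\hat\chi,\quad S\xi/\eps\to\bar s,\\
Px/\eps\to\bar e,\quad P(Ax+Bu)/\eps\to\bar e'
\end{gather*}
exist after each such history. By \eqref{eq:taylor1} and \eqref{eq:taylor2},
\begin{equation*}
G_\eps(\xi,\eps d)=G'(\xi,\eps d)+Q(\xi)+o(\eps).
\end{equation*}
Therefore \eqref{eq:g1} holds with $P\hat e=0$, and
\begin{gather*}
\bar e=M^\top\bar e'+F^\top\bar s,\quad\bar e^+=\bar e'+P(Ed+f_2(\hat\chi)),\\
\bar s+s_2(\hat\chi)\ge0,\quad\Lt_\eps/\eps\to\mu^\top\bar s+L_2(\hat\chi)+p^\top d .
\end{gather*}
Define $\chi$ by $e(0)=\bar e(0)$, $k=\mathcal K(e,\bar e',\bar s)$ and \eqref{eq:g2}. By Lemma~\ref{le:adj}(iii) and induction, $Pe=\bar e$ and $S\chi=\bar s$. Moreover, $(I-P)e$ obeys a Schur stable recursion driven by $\bar e$, $\bar e'$, $\bar s$, $d$ and $f_2(\hat\chi)$. For disturbances in $\D'$, we have thus found causal sequences that satisfy \eqref{eq:g1}, \eqref{eq:g2}, \eqref{eq:g4} and \eqref{eq:g5} with $\theta=\bar c=0$, and
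\begin{equation}\label{eq:growth}
\sum_{t=0}^{T-1}\big(\norm{\hat\chi(t)}^2+\norm{\chi(t)}\big)\le cT\quad\text{for all }T .
\end{equation}

\emph{Step 3: restarts.} These sequences need not be bounded, so we restart them in blocks. Let $j$ be a large integer; the constants $c$ do not depend on it. During the first $j^2$ steps of a block, feed in the disturbance rounded to $\D'$ with error at most $1/j$. Afterwards, feed in zero. By \eqref{eq:growth}, there is $\tau\in\{j^2+j+1,\dots,j^2+2j\}$ with
\begin{equation*}
\norm{\hat e(\tau)}^2+\norm{e(\tau)}\le cj .
\end{equation*}
The first such $\tau$ is known at time $j^2$ of the block. We start the next block at time $\tau$.

At each restart, we add to $\hat\chi$ the solution that starts at $\hat e(\tau)-\hat e(0)\in\ker P$ and uses the feedback $\mathcal K(\cdot,0,0)$. Then \eqref{eq:g1} holds at all times. At time $t$ of a block, the added solutions have total norm at most $c\sqrt j\,a_1^t$ for a fixed $a_1\in(0,1)$. By \eqref{eq:growth}, they change $Q(\hat\chi)$ by at most $cj(t+1)a_1^t$.

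The resulting sequences are causal and uniformly bounded. With the true disturbance inserted, consider the error in \eqref{eq:g2}, the violation of \eqref{eq:g4} with $\theta=0$, and the change in $l$. At time $t$ of a block, each of them is at most
\begin{equation*}
\bar\iota\coloneqq c\big(j^{-1}+j(t+1)a_1^t+1_{\{t\ge j^2\}}+j\,1_{\{t=\tau-1\}}\big),
\end{equation*}
where $1_{\{\cdot\}}$ is the indicator and $c\ge1$. This bound lies between $1/j$ and $cj$, sums to at most $cj$ over each block, and is known $j$ steps in advance.

\emph{Step 4: repair.} From now on, $t$ is absolute time. For a small $\eta>0$ that does not depend on $j$, define the causal sequence
\begin{equation*}
\beta(t)\coloneqq\eta^{-1}\max_{0\le t'\le t+j}(1+\eta)^{-|t-t'|}\,\bar\iota(t').
\end{equation*}
For large $j$, the term $t'=t+j$ is smaller than the term $t'=t$. Hence $\beta$ changes by at most a factor $1+\eta$ per step. Let $\iota$ be the right-hand side minus the left-hand side of \eqref{eq:g2}. We add $\beta\xi^\circ+(\Delta,K\Delta)$ to $\chi$, where $\Delta(0)=0$ and
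\begin{equation*}
\Delta^+=A_K\Delta+(\beta-\beta^+)x^\circ+\iota .
\end{equation*}
This restores \eqref{eq:g2}. We have $\norm{\iota}\le\bar\iota\le\eta\beta$. If $(1+\eta)a\le1$, induction gives
\begin{equation*}
\norm{\Delta}\le\eta\beta(1+\norm{x^\circ})/(a-a_0).
\end{equation*}
For small $\eta$, the added slack is therefore at least $(1-c\eta)\beta\ge\bar\iota$, which restores \eqref{eq:g4} with $\theta=0$. The added cost is at most $c\beta$ per step, and
\begin{equation*}
\sum_{t<T}\beta(t)\le c\sum_{t<T+j}\bar\iota(t)\le cT/j+cj .
\end{equation*}
By Step~2, the unmodified cost of a complete or incomplete block is at most $\gamma$ times its length. So \eqref{eq:g5} holds with $\theta=0$ and $\gamma+c/j$ in place of $\gamma$. Remark~\ref{re:margin} gives $\Gamma\le\gamma+c/j$, a contradiction for large $j$. \hfill$\qed$
\end{pf}

\begin{theorem}\label{th:first}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold, and let $x_0$ be $0$-regular. Then
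\begin{equation}\label{eq:first}
\rho_\eps(x_0)=\ell_\eps+\Gamma\eps+o(\eps)\quad\text{as }\eps\to0 .
\end{equation}
Moreover, let $\delta,\kappa>0$, and let $\pi_N$ use a generator of level $\Gamma+\delta$. Then there are $N_0$, $T_0$ and $\eps_1>0$ such that, for all $N\ge N_0$, $T\ge T_0$ and $\eps\in(0,\eps_1]$, we have $\pi_N\in\Pol_\kappa^T(x_0)$ and
\begin{equation}\label{eq:transient2}
\begin{split}
\J_T(x_0,\pi_N)\le{}&\inf_{\pi\in\Pol^T_\kappa(x_0)}\J_T(x_0,\pi)\\
&+(3+2c_\lambda)\kappa+2\delta\eps T .
\end{split}
\end{equation}
\end{theorem}
\begin{pf}
By Propositions~\ref{pr:loop} and~\ref{pr:start}, the closed loop satisfies
\begin{equation*}
\sum_{t<T}\Lt_\eps\le\Vt_0(x_0)+\kappa+\eps(\Gamma+\delta)T+\eps\bar c .
\end{equation*}
Let $\gamma\coloneqq(\Gamma-\delta)_+$ and $\pi\in\Pol(x_0)$. Apply $w=\bar w$ for $T_0$ steps. The continuation of $\pi$ after any history is admissible. If $\gamma>0$, we can therefore append the disturbance sequences of Lemma~\ref{le:blowup} as long as at least $T_\eps$ steps remain. In all other steps we apply $\bar w$, which gives nonnegative rotated costs. By Proposition~\ref{pr:start}(ii),
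\begin{equation*}
\sum_{t<T}\Lt_\eps\ge\Vt_0(x_0)-\kappa+\gamma\eps(T-T_0-T_\eps).
\end{equation*}
For small $\eps$, we have $\eps\bar c+\gamma\eps(T_0+T_\eps)\le\kappa$. Inserting both bounds into \eqref{eq:rot} gives \eqref{eq:transient2} and $|\rho_\eps(x_0)-\ell_\eps-\Gamma\eps|\le\delta\eps$. Since $\delta$ is arbitrary, \eqref{eq:first} follows. \hfill$\qed$
\end{pf}

The coefficient $\Gamma$ depends only on $\W$ and on the first and second derivatives of the data at the origin. Our last result shows that alignment cannot be omitted from Theorem~\ref{th:exact}. Let
\begin{equation*}
\varphi(y)\coloneqq\max_{d\in\D}(p+E^\top y)^\top d .
\end{equation*}
This function is convex and nonnegative, and the problem is aligned exactly if it vanishes on $\Y$.

\begin{theorem}\label{th:necessary}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold. Suppose that $r=m$, or that $f_2=0$ and $s_2=0$. If the problem is not aligned, then $\Gamma>0$. Consequently, $\rho_\eps(x_0)\ge\ell_\eps+\Gamma\eps/2$ for each $0$-regular $x_0$ and all sufficiently small $\eps$.
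\end{theorem}
\begin{pf}
Consider a generator of level $\gamma$. We first show that $\sum_t\norm{(f_2,s_2)(\hat\chi(t))}$ is bounded uniformly in $d(\cdot)$. This needs proof only for $r=m$. By \eqref{eq:ident} and \eqref{eq:g1}, $P\hat e=M^\top P\hat e^+$, so boundedness gives $P\hat e\equiv0$. Thus $k_0\coloneqq\hat k-\mathcal K(\hat e,0,0)$ satisfies $PBk_0=0$ and $Dk_0=0$. Applying $k_0$ at the zero state and then the feedback $\mathcal K(\cdot,0,0)$ gives an exponentially decaying solution with zero slack. Its $z$-transform lies in the kernel of $R(\omega)$, which is invertible for $|\omega|=1$. Hence $k_0=0$, and $\hat\chi$ decays exponentially.

Now let $y(t)\in\Y$ be a uniformly bounded random process that takes finitely many values at each time and satisfies
\begin{equation}\label{eq:mart}
\Ex[y(t+1)\mid y(0),\dots,y(t)]=My(t).
\end{equation}
Choose $d(t)$ to attain the maximum in $\varphi(y(t+1))$. Then $\chi(t)$ is a function of $y(0),\dots,y(t)$, and \eqref{eq:ident} and \eqref{eq:g2} give
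\begin{multline*}
\Ex[y^{+\top}e^+-y^\top e]\\
=\Ex[y^{+\top}(Ed+f_2(\hat\chi))-(Fy)^\top S\chi].
\end{multline*}
Since $L_2(\hat\chi)\ge\mu^\top s_2(\hat\chi)$ and $Fy\le\mu$, condition \eqref{eq:g4} implies $l\ge(Fy)^\top(S\chi+s_2(\hat\chi))+p^\top d$. Hence
\begin{equation*}
\Ex\, l\ge\Ex\big[\varphi(y^+)+y^\top e-y^{+\top}e^+-c\norm{(f_2,s_2)(\hat\chi)}\big].
\end{equation*}
Summing over time and using \eqref{eq:g5}, we obtain
\begin{equation}\label{eq:dual}
\gamma\ge\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Ex\,\varphi(y(t)).
\end{equation}

If the problem is not aligned, there are $\eta\in(0,1)$ and $y^\ast\in(1-\eta)\Y$ with $\varphi(y^\ast)>0$. Choose $\beta>0$ with $-\beta y^\ast\in(1-\eta)\Y$. Let $\upsilon_1,\upsilon_2,\dots$ be independent random vectors with mean zero and values in $\{y^\ast,-\beta y^\ast\}$. For an integer $j\ge1$, set
\begin{equation*}
y(t)\coloneqq\sum_{1\le i\le t/j}M^{t-ij}\upsilon_i .
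\end{equation*}
This process is bounded and satisfies \eqref{eq:mart}. Its last term lies in $(1-\eta)\Y$. For large $j$, the sum of the other terms lies in $\eta\Y$, so $y(t)\in\Y$. Jensen's inequality gives $\Ex\,\varphi(y(ij))\ge\Ex\,\varphi(\upsilon_1)>0$. By \eqref{eq:dual}, $\Gamma\ge\Ex\,\varphi(\upsilon_1)/j>0$. The last claim follows from \eqref{eq:first}. \hfill$\qed$
\end{pf}

\section{EXAMPLES}
\label{sec:example}

The first example shows the transition between the two regimes. Let $\W=[-1,1]$, $|x|\le1$, $0\le u\le1$ and $p\ge0$, and consider
\begin{equation*}
x^+=-2x+u+\eps w,\quad L=(1-p)u+3px+x^2 .
\end{equation*}
With $\lambda(x)=-px$, the left-hand side of \eqref{eq:diss0} is $u+x^2$. The constraint $u\ge0$ is active with $\mu=1$, and $R(\omega)$ is singular only at $\omega=-2$. Hence Assumptions~\ref{as:smooth}--\ref{as:reg} hold. The state $x_0=0$ is $0$-regular, as the trajectories with $x(t)=\beta2^{-t}$ for $t\ge1$ and small $\beta>0$ show. We have $\bar w=1$, $\D=[-2,0]$, $M=-\frac12$, $F=\frac12$ and $\Y=[-4,2]$.

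For $p>4$, the problem is strictly aligned. By Theorem~\ref{th:exact}, for all small $\eps$ the scheme attains
\begin{equation*}
\rho_\eps(0)=p\eps+\eps^2/9 .
\end{equation*}

For $p<4$, consider the Markov chain on $\{-4,2\}$ that moves from $-4$ to $2$, and from $2$ to either value with probability $\frac12$. It satisfies \eqref{eq:mart} and spends one third of the time at $-4$. Thus \eqref{eq:dual} gives $\Gamma\ge\frac23(4-p)$. Conversely, let $\beta=(4-p)/3$ and $d(t)=0$ for $t<0$, and set
\begin{align*}
k(t)&=\beta(2+d(t-1))-(4-2\beta)d(t-2)\ge0,\\
e(t)&=\tfrac23\beta+d(t-1)+(\beta-2)d(t-2).
\end{align*}
These sequences satisfy \eqref{eq:g2} with $\hat\chi=0$, and $l=k+pd$ has average $2\beta$ for every $d(\cdot)$. By Remark~\ref{re:margin}, $\Gamma=\frac23(4-p)$, so $\rho_\eps(0)=(8+p)\eps/3+o(\eps)$.

The second example shows that plain generators do not always suffice. We take $p=0$ and add an input $u_2\in[-1,1]$ with weight $\tau>0$:
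\begin{equation*}
x^+=-2x+u-u_2^2+\eps w,\quad L=u+x^2+\tau u_2^2 .
\end{equation*}
The new input does not appear in the linearization. The assumptions, the regularity of $x_0=0$ and the set $\Y$ are unchanged, and $\ell_\eps=\eps^2/9$ for small $\eps$.

For admissible policies with $\sup|u_2|=o(\sqrt\eps)$, the pair $(x-x_\eps,u)/\eps$ satisfies $e^+=-2e+k+d+o(1)$ with $k\ge0$. The computation leading to \eqref{eq:dual}, with the above Markov chain, shows that their worst-case average cost is at least $(\frac83-o(1))\eps$. This covers every controller that keeps $\xi$ within $O(\eps)$ of the steady state. On the other hand,
\begin{equation*}
\hat e=0,\quad\hat k(t)=\big(0,\sqrt{-2d(t-1)}\big),\quad e(t)=d(t-1)
\end{equation*}
and $k=0$ satisfy the conditions of Remark~\ref{re:margin} with $\gamma=4\tau$. Hence $\Gamma\le4\tau$, and Algorithm~\ref{al:mpc} achieves an average cost of at most $5\tau\eps$ for small $\eps$ and large $N$. Since $\tau$ is arbitrary, tubes of width $O(\eps)$ around the steady state can lose an arbitrarily large factor.

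\section{CONCLUSION}
\label{sec:conclusion}

We compared tube-based EMPC with all causal controllers, for small polytopic disturbances, a nondegenerate strictly dissipative steady state and regular initial states. Under strict alignment, predicting with one vertex of the disturbance set attains the min-max average cost exactly. Near the steady state, the non-averaged min-max problem then reduces to a deterministic OCP. Without alignment, tubes are still optimal to first order, provided that they may have width $\sqrt\eps$.

Several questions remain. We have not quantified how small $\eps$ must be, and the scheme uses terminal conditions and a storage function. Without strict alignment, we give no efficient method for computing nearly optimal generators. For aligned problems that are not strictly aligned, only first-order optimality is proved. This includes the example of \citet{Kloeppelt2021}, where $p=0$.

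\end{document}
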